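\documentclass[a4paper]{article}
\usepackage{geometry}
\usepackage{amssymb,amsmath,amsthm,mathrsfs}

\theoremstyle{plain}
\newtheorem{df}{Definition}
\newtheorem{thm}{Theorem}
\newtheorem{exa}{Example}
\newtheorem{lemma}{Lemma}

\newcommand{\At}{\mathrm{At}}
\newcommand{\Ind}{\mathrm{Ind}}

\begin{document}
\title{Nested Knowledge without the Indistinguishability Operator:\\ A Tight Lower Bound on Standard Axiomatizations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
What an agent actually knows depends on which possibilities she can tell apart. Kubono's \textit{Awareness Logic with Partitions and Chains} ($\mathcal{ALPC}$) applies this idea to nested knowledge. Its Hilbert system relies on an auxiliary operator for indistinguishability due to unawareness.

We determine when that operator can be removed. We assume infinitely many atomic propositions and a fixed finite set of chains, and we call a rule \textit{standard} if it preserves validity at each single model. Without the operator, the logic has a finite complete system of axiom schemata and standard rules if and only if no chain extends a chain with a different last agent. If some chain does, then for every $n\geq 2$, deriving the valid formulas in $n$ atoms by standard rules requires an axiom or rule with at least $n$ letters for propositional formulas, and $n$ letters suffice. The lower bound survives the addition of any operators determined by the knowledge partitions, such as common and distributed knowledge. The restriction to standard rules is necessary: we give a finite complete system with L\"ob-style rules that preserve validity over the class of all models.
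\end{abstract}

\section{Introduction}

Logic of awareness separates what follows from an agent's information, her \textit{implicit knowledge}, from what is available to her, her \textit{explicit knowledge}. For Fagin and Halpern \cite{FH}, explicit knowledge is the conjunction of implicit knowledge and awareness. Three operators $I$, $A$, and $E$ express these notions, and one axiom expresses their connection.

Kubono's logic $\mathcal{ALPC}$ \cite{Kubono} refines this account in two ways. First, an agent confuses worlds that agree on the atomic propositions she is aware of, and her explicit knowledge has to survive this confusion. Second, awareness is indexed by \textit{chains} of agents. The chain $(a,b)$ carries the awareness that $a$ ascribes to $b$, and $E_{(a)}E_{(a,b)}p$ expresses $a$'s explicit knowledge of $b$'s explicit knowledge of $p$.

The language of \cite{Kubono} has two further operators for each chain $\theta$. The operator $C_\theta$ is explicit knowledge without the requirement that the agent be aware of the formula. The operator $[\approx]_\theta$ refers directly to the confusion of worlds. It is needed to state the induction axiom, but the descriptions of what the agents know do not use it. A natural improvement of the completeness theorem of \cite{Kubono} would thus be a finite Hilbert system without $[\approx]_\theta$. We show that, for rules of the usual kind, this is possible exactly when the chains do not nest one agent inside another. The obstacle is the following type of inference.

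\begin{exa}
Two store owners $a$ and $b$ study $n$ districts. Let $p_j$ say that district $j$ is profitable, and let $d$ say that some district is. Owner $b$, as $a$ imagines her, has found a telltale district: she explicitly knows that it is profitable exactly when $a$ implicitly knows $d$. Owner $a$ explicitly knows that $b$ has found such a district, although she may not know which one. Then, if $a$ knows $d$ implicitly, she knows it explicitly.
\end{exa}

The inference is valid because the $p_j$ are plain facts of which $a$ is aware. We prove that a standard system must handle all $n$ facts in a single step. Call the number of letters for propositional formulas in an axiom or rule its \textit{width}. For infinitely many atoms and a finite set $\Theta$ of chains, our results are as follows.
\begin{itemize}
\item Without $[\approx]_\theta$, standard rules of width at most $n$ derive every valid formula with at most $n$ atoms (Theorem \ref{thm:complete}).
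\item If some chain in $\Theta$ extends one with a different last agent, then for $n\geq2$, standard rules of width less than $n$ do not derive the inference of Example 1. This holds even for infinitely many rules, and with arbitrary new operators defined from the knowledge partitions (Theorem \ref{thm:lower}). For all other $\Theta$, a finite standard system is complete (Theorem \ref{thm:main}).
\item For every $\Theta$, there is a finite complete system without $[\approx]_\theta$ if rules need only preserve validity over all models (Theorem \ref{thm:loeb}).
\end{itemize}

\paragraph*{Overview}
Section 2 recalls the logic and formalizes the example. Section 3 gives Hilbert systems without $[\approx]_\theta$. Section 4 proves the lower bound, and Section 5 shows that it does not extend to all validity-preserving rules. Section 6 discusses related work, and Section 7 concludes.

\section{Awareness Logic with Partitions and Chains}
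The syntax and semantics are those of \cite{Kubono}, with $[\approx]_\theta$ left out of the language. We use no theorem of that paper.

\subsection{Language}
Let $\mathcal P$ be a countably infinite set of atoms and $\mathcal G$ a finite set of agents. A \textit{chain} is a non-empty finite sequence of agents, and $\ell(\theta)$ is the last member of $\theta$. Immediate repetitions of an agent have no semantic effect in \cite{Kubono}, so we assume that there are none. The order $\theta\preceq\rho$ then says that $\theta$ is a prefix of $\rho$. We fix a non-empty finite set $\Theta$ of chains, and $\theta,\rho,\tau$ range over $\Theta$.

\begin{df}
A chain $\theta$ is \textit{terminal} if $\ell(\rho)=\ell(\theta)$ whenever $\theta\preceq\rho$. The set $\Theta$ is \textit{nested} if it contains a chain that is not terminal.
\end{df}
\noindent
For instance, every $\Theta$ that contains $(a)$ and $(a,b)$ is nested.

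The language $\mathcal L$ is given by
\[
\varphi::=p\mid\neg\varphi\mid\varphi\wedge\varphi\mid I_i\varphi\mid C_\theta\varphi\mid A_\theta\varphi\mid E_\theta\varphi ,
\]
where $p\in\mathcal P$ and $i\in\mathcal G$. As in \cite{Kubono}, $A_\rho$ or $E_\rho$ may occur in the scope of $A_\theta$ or $E_\theta$ only if $\theta\preceq\rho$. The set of atoms of $\varphi$ is $\At(\varphi)$. A formula is \textit{propositional} if it has no modal operator, and $\beta$ ranges over such formulas. The operators $I_i$ and $C_\theta$ are called \textit{boxes}. The \textit{agent} of $I_i$ is $i$, and that of $C_\theta$ is $\ell(\theta)$.

\subsection{Semantics}
\begin{df}
A \textit{model} is a tuple $M=\langle W,\{\sim_i\}_{i\in\mathcal G},V,\{\mathscr A_\theta\}_{\theta\in\Theta}\rangle$, where $W\neq\emptyset$, each $\sim_i$ is an equivalence relation on $W$, $V:\mathcal P\to2^W$, and the $\mathscr A_\theta$ are non-empty sets of atoms with $\mathscr A_\rho\subseteq\mathscr A_\theta$ for $\theta\preceq\rho$.

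We write $w\approx_\theta v$ if $w$ and $v$ agree on all atoms in $\mathscr A_\theta$. The relation $R_\theta$ is the least equivalence relation that contains $\sim_{\ell(\theta)}$ and $\approx_\theta$.
\end{df}
\noindent
In the notation of \cite{Kubono}, $R_\theta$ is $(\sim_{\ell(\theta)}\circ\approx_\theta)^+$.

\begin{df}
Atoms and connectives are interpreted as usual, and
\begin{align*}
M,w\vDash I_i\varphi&\ \textit{ iff }\ M,v\vDash\varphi\text{ for all }v\text{ with }w\sim_iv;\\
M,w\vDash C_\theta\varphi&\ \textit{ iff }\ M,v\vDash\varphi\text{ for all }v\text{ with }w\mathrel{R_\theta}v;\\
M,w\vDash A_\theta\varphi&\ \textit{ iff }\ \At(\varphi)\subseteq\mathscr A_\theta;\\
M,w\vDash E_\theta\varphi&\ \textit{ iff }\ M,w\vDash A_\theta\varphi\wedge C_\theta\varphi.
\end{align*}
A formula is \textit{valid at} $M$ if it holds at all worlds of $M$, and \textit{valid} if it is valid at all models.
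\end{df}
\noindent
The omitted operator $[\approx]_\theta$ is the necessity operator of $\approx_\theta$. The \textit{truth set} of a formula is the set of worlds where it holds. For a box $\Box$, a \textit{$\Box$-class} is a class of the relation that interprets $\Box$.

\subsection{Properties}
\begin{df}
A \textit{$\theta$-formula over} $\beta_1,\dots,\beta_k$ ($k\geq0$) is a Boolean combination of the $\beta_j$ and of formulas $C_\rho\psi$ with $\theta\preceq\rho$. The formulas so combined are its \textit{constituents}.
\end{df}

\begin{lemma}\label{lem:inv}
If $A_\theta\beta_1,\dots,A_\theta\beta_k$ hold in a model, then every $\theta$-formula over $\beta_1,\dots,\beta_k$ has a constant truth value on each $\approx_\theta$-class.
\end{lemma}
\begin{proof}
For $\beta_j$, this follows from the definition of $\approx_\theta$. For $C_\rho\psi$, it follows from ${\approx_\theta}\subseteq{\approx_\rho}\subseteq R_\rho$.
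\end{proof}

The next lemma allows us to prescribe the relations $\approx_\theta$ of a finite model.

\begin{lemma}\label{lem:real}
Let $W$ be a non-empty finite set with equivalence relations $\sim_i$ and $e_\theta$. Let $Q\subseteq\mathcal P$ be finite, $V_0:Q\to2^W$, and $B_\theta\subseteq Q$. Suppose that
\begin{itemize}
\item $e_\theta\subseteq e_\rho$ and $B_\rho\subseteq B_\theta$ whenever $\theta\preceq\rho$;
\item $V_0(p)$ is a union of $e_\theta$-classes whenever $p\in B_\theta$.
\end{itemize}
Then there is a model on $\langle W,\{\sim_i\}\rangle$ whose valuation extends $V_0$, with $\mathscr A_\theta\cap Q=B_\theta$ and ${\approx_\theta}=e_\theta$ for all $\theta$.
\end{lemma}
\begin{proof}
For each $\rho$ and each $e_\rho$-class $X$, take a new atom $h_{\rho,X}\notin Q$ with truth set $X$. Let $\mathscr A_\theta$ consist of $B_\theta$ and all $h_{\rho,X}$ with $\theta\preceq\rho$. These sets are non-empty and decrease along $\preceq$. Each atom of $\mathscr A_\theta$ is constant on $e_\theta$-classes, and the atoms $h_{\theta,X}$ separate those classes. Thus, ${\approx_\theta}=e_\theta$.
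\end{proof}

\subsection{Formalization of the Example}
Suppose that $\theta\preceq\rho$ and $a=\ell(\theta)\neq\ell(\rho)$. For distinct atoms $p_1,\dots,p_n$, let $d_n=p_1\vee\dots\vee p_n$ and
\[
\lambda_n\ =\ E_\theta\Big(\bigvee_{j=1}^nE_\rho(p_j\leftrightarrow I_ad_n)\Big)\to(I_ad_n\to E_\theta d_n).
\]
This formula obeys the restriction on nesting. Example 1 is the case $\theta=(a)$, $\rho=(a,b)$.

\begin{lemma}\label{lem:valid}
The formula $\lambda_n$ is valid.
\end{lemma}
\begin{proof}
Suppose that the antecedent holds at $w$, and let $X$ be the $R_\theta$-class of $w$. Then $p_1,\dots,p_n\in\mathscr A_\theta$. Let $u\approx_\theta v$ in $X$, and take $j$ such that $E_\rho(p_j\leftrightarrow I_ad_n)$ holds at $u$. Since $u\mathrel{R_\rho}v$, the equivalence $p_j\leftrightarrow I_ad_n$ holds at both worlds. They agree on $p_j$, so they agree on $I_ad_n$. Worlds related by $\sim_a$ also agree on $I_ad_n$. Hence $I_ad_n$ is constant on $X$. If it holds at $w$, then $d_n$ holds throughout $X$, and $E_\theta d_n$ holds at $w$.
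\end{proof}

\section{Hilbert Systems without $[\approx]_\theta$}
Awareness treats atoms differently from modal formulas. For this reason, the system of \cite{Kubono} has the axiom $A_\theta p\wedge p\to[\approx]_\theta p$, in which $p$ ranges over atoms only. Our notion of a rule allows such restricted letters.

\begin{df}
A \textit{schema} is built by the connectives and operators of the language from \textit{formula letters} and \textit{propositional letters}. A \textit{rule} consists of finitely many schemata as premises, one schema as conclusion, and possibly a side condition on the values of the propositional letters alone. An \textit{instance} replaces formula letters by formulas and propositional letters by propositional formulas, so that the side condition holds and the results are well formed. An \textit{axiom} is a rule without premises, and a \textit{system} is a set of rules.

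The \textit{width} of a rule is its number of propositional letters. A rule is \textit{standard} if, for every instance and every model $M$, the conclusion is valid at $M$ whenever the premises are. It is \textit{admissible} if every instance with valid premises has a valid conclusion.
\end{df}
\noindent
Valid axioms, modus ponens, necessitation, and the usual induction rule for common knowledge are standard. The system of \cite{Kubono} consists of standard rules of width at most one. A particular atom can be regarded as a propositional letter with a side condition. A system is \textit{complete} if its theorems are exactly the valid formulas.

Table 1 gives a base system $\mathbf B$. It is finite and has width zero. Its awareness axioms are adapted from \cite{Kubono}.

\begin{table}[h]
\centering
\caption{The system $\mathbf B$. Here $\Box$ is any box, and $O$ is $\neg$ or any modal operator.}
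\begin{tabular}{|l|l|}
\hline
\multicolumn{2}{|c|}{Axiom schemata}\\\hline
TAUT & A finite set of schemata for classical propositional logic\\
K & $\Box(\varphi\to\psi)\to(\Box\varphi\to\Box\psi)$\\
T & $\Box\varphi\to\varphi$\\
5 & $\neg\Box\varphi\to\Box\neg\Box\varphi$\\
CI & $C_\theta\varphi\to I_{\ell(\theta)}\varphi$\\
CC & $C_\rho\varphi\to C_\theta\varphi$, for $\theta\preceq\rho$ with $\ell(\theta)=\ell(\rho)$\\
ACN & $A_\theta(\varphi\wedge\psi)\leftrightarrow A_\theta\varphi\wedge A_\theta\psi$\\
AO & $A_\theta O\varphi\leftrightarrow A_\theta\varphi$\\
AI & $A_\rho\varphi\to A_\theta\varphi$, for $\theta\preceq\rho$\\
KA & $A_\theta\varphi\to\Box A_\theta\varphi$\\
KAC & $E_\theta\varphi\leftrightarrow A_\theta\varphi\wedge C_\theta\varphi$\\\hline
\multicolumn{2}{|c|}{Inference rules}\\\hline
MP & From $\varphi$ and $\varphi\to\psi$, infer $\psi$\\
NEC & From $\varphi$, infer $\Box\varphi$\\\hline
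\end{tabular}
\end{table}

For induction, we use the abbreviation
\[
\Ind_\theta(\chi)\ =\ C_\theta(\chi\to I_{\ell(\theta)}\chi)\to(C_\theta\chi\vee C_\theta\neg\chi).
\]

\begin{df}
The system $\mathbf B_n$ extends $\mathbf B$ by the axioms
\[
\mathrm{SI}:\qquad A_\theta\beta_1\wedge\dots\wedge A_\theta\beta_k\to\Ind_\theta(\chi),
\]
where $k\leq n$ and $\chi$ is a $\theta$-formula over $\beta_1,\dots,\beta_k$. For $k=0$, the antecedent is omitted.
\end{df}
\noindent
Each Boolean shape of $\chi$ gives one schema, whose width is $k$.

\subsection{Soundness}
\begin{thm}\label{thm:sound}
Every rule of $\mathbf B_n$ is standard.
\end{thm}
\begin{proof}
The boxes are interpreted by equivalence relations. The axioms CI and CC express the inclusions ${\sim_{\ell(\theta)}}\subseteq R_\theta\subseteq R_\rho$. The remaining rules of $\mathbf B$ are immediate from the semantics.

For SI, suppose that all $A_\theta\beta_j$ and $C_\theta(\chi\to I_{\ell(\theta)}\chi)$ hold at $w$. Within the $R_\theta$-class of $w$, the truth set of $\chi$ is closed under $\sim_{\ell(\theta)}$. By Lemma \ref{lem:inv}, it is also closed under $\approx_\theta$. Hence it is empty or the whole class.
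\end{proof}

\subsection{Completeness}
Call $\gamma$ \textit{$\Box$-fixed} if $\vdash\gamma\to\Box\gamma$.

\begin{lemma}\label{lem:fix}
The following hold in every system containing $\mathbf B$.
\begin{itemize}
\item[(a)] The formulas $\Box\psi$ and $A_\theta\psi$ are $\Box$-fixed, and so are Boolean combinations of $\Box$-fixed formulas.
\item[(b)] If $\gamma$ is $\Box$-fixed and $\vdash\gamma\to\psi$, then $\vdash\gamma\to\Box\psi$.
\item[(c)] The formula $C_\rho\psi$ is $I_{\ell(\rho)}$-fixed. It is $C_\theta$-fixed if $\theta\preceq\rho$ and $\ell(\theta)=\ell(\rho)$.
\item[(d)] $\vdash C_\theta(\chi\leftrightarrow\chi')\to(\Ind_\theta(\chi)\leftrightarrow\Ind_\theta(\chi'))$.
\end{itemize}
\end{lemma}
\begin{proof}
Items (a) and (b) follow from KA and $\mathbf{S5}$, and (c) follows from (a), CI, and CC. For (d), let $i=\ell(\theta)$. By T, CI, and K, the $C_\theta$-fixed formula $C_\theta(\chi\leftrightarrow\chi')$ implies $\chi\leftrightarrow\chi'$ and $I_i\chi\leftrightarrow I_i\chi'$. By (b) and K, it implies that each of the three $C_\theta$-formulas displayed in $\Ind_\theta(\chi)$ is equivalent to its counterpart for $\chi'$.
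\end{proof}

We use a finite canonical model, as for other logics with transitive closure \cite{KP,DHK}. The point to check is that induction is needed only for $\theta$-formulas.

\begin{lemma}\label{lem:can}
Every $\mathbf B_n$-consistent formula $\varphi$ with at most $n$ atoms holds at a world of a finite model.
\end{lemma}
\begin{proof}
By ACN and AO, $\vdash A_\theta\psi\leftrightarrow\bigwedge_{p\in\At(\psi)}A_\theta p$. Using this, KAC, and replacement of equivalents under boxes, we may assume that $\varphi$ has no $E_\theta$ and that each $A_\theta$ stands in front of an atom.

Let $Q=\At(\varphi)$. Let $\Phi$ consist of the subformulas of $\varphi$ and all $A_\theta p$, $C_\theta p$, and $I_ip$ with $p\in Q$. For $s\subseteq\Phi$, let $\hat s$ be the conjunction of the members of $s$ and the negations of the members of $\Phi\setminus s$. Call $s$ a \textit{type} if $\hat s$ is consistent. Choose a type $s_0$ containing $\varphi$, and let $\alpha$ be the conjunction of the conjuncts $A_\theta p$ and $\neg A_\theta p$ of $\hat s_0$. Let $W$ be the set of types $s$ with $\vdash\hat s\to\alpha$.

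A Boolean combination $\xi$ of members of $\Phi$ is decided by each $\hat s$. We say that it \textit{defines} $\{s\in W\mid{}\vdash\hat s\to\xi\}$. Since $\vdash\alpha\to\bigvee_{s\in W}\hat s$,
\begin{equation}\label{eq:def}
\text{if $\xi$ defines $W$, then }\vdash\alpha\to\xi.
\end{equation}
Let $V_0(p)=\{s\in W\mid p\in s\}$ and $B_\theta=\{p\in Q\mid A_\theta p\in s_0\}$, and put
\begin{itemize}
\item $s\sim_it$ iff $s$ and $t$ agree on all $I_i\psi\in\Phi$ and all $C_\rho\psi\in\Phi$ with $\ell(\rho)=i$;
\item $s\mathrel{e_\theta}t$ iff $s$ and $t$ agree on $B_\theta$ and all $C_\rho\psi\in\Phi$ with $\theta\preceq\rho$.
\end{itemize}
By AI, Lemma \ref{lem:real} applies and gives a model $M$ with ${\approx_\theta}=e_\theta$. Every union of $\sim_i$-classes is defined by an $I_i$-fixed formula, by Lemma \ref{lem:fix}(a) and (c). Every union of $e_\theta$-classes is defined by a $\theta$-formula over the atoms in $B_\theta$. The formula $\alpha$ is fixed for all boxes.

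We show by induction that a member of $\Phi$ holds at $s$ iff it belongs to $s$. Atoms, connectives, and $A_\theta p$ are immediate. If $\Box\psi\in s$, then $\Box\psi$ belongs to every type in the $\Box$-class of $s$ by the definition of the relations, and so does $\psi$ by T. Conversely, suppose that $\Box\psi\in\Phi$ and that $\psi$ belongs to every type in the $\Box$-class $X$ of $s$. Let $i$ be the agent of $\Box$, and let $\xi$ be an $I_i$-fixed formula defining $X$.
\begin{itemize}
\item For $\Box=I_i$, (\ref{eq:def}) gives $\vdash\alpha\wedge\xi\to\psi$. By Lemma \ref{lem:fix}(b), $\vdash\alpha\wedge\xi\to I_i\psi$. Thus, $I_i\psi\in s$.
\item For $\Box=C_\theta$, the set $X$ is also defined by a $\theta$-formula $\chi$ over the atoms in $B_\theta$. By (\ref{eq:def}), $\vdash\alpha\to(\chi\leftrightarrow\xi)$. Lemma \ref{lem:fix}(b) gives first $\vdash\alpha\wedge\xi\to I_i\chi$ and then $\vdash\alpha\to C_\theta(\chi\to I_i\chi)$. Since $|B_\theta|\leq n$, SI and T give $\vdash\alpha\wedge\chi\to C_\theta\chi$. By (\ref{eq:def}) and Lemma \ref{lem:fix}(b), we also have $\vdash\alpha\to C_\theta(\chi\to\psi)$. Thus, $\vdash\alpha\wedge\chi\to C_\theta\psi$, and $C_\theta\psi\in s$.
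\end{itemize}
In particular, $M,s_0\vDash\varphi$.
\end{proof}

\begin{thm}\label{thm:complete}
Every valid formula of $\mathcal L$ with at most $n$ atoms is a theorem of $\mathbf B_n$.
\end{thm}
\begin{proof}
Otherwise its negation is consistent, and hence satisfiable by Lemma \ref{lem:can}.
\end{proof}

For a terminal chain, the following case of SI suffices:
\[
\mathrm{PI}:\qquad A_\theta\beta\to\Ind_\theta(\beta).
\]

\begin{lemma}\label{lem:term}
If $\theta$ is terminal, then $\mathbf B+\mathrm{PI}$ derives every instance of $\mathrm{SI}$ for $\theta$, for all $k$.
\end{lemma}
\begin{proof}
Let $\delta$ range over the conjunctions that assign a truth value to each modal constituent of $\chi$; if there is no such constituent, let $\delta$ be a tautology. The disjunction of all $\delta$ is a tautology. As $\theta$ is terminal, each $\delta$ is $C_\theta$-fixed.

If $k=0$, then $\delta$ implies $\chi$ or implies $\neg\chi$, so it implies $C_\theta\chi\vee C_\theta\neg\chi$. If $k>0$, there is a Boolean combination $\beta$ of the $\beta_j$ such that $\delta$ implies $\chi\leftrightarrow\beta$, and hence $C_\theta(\chi\leftrightarrow\beta)$. The antecedent of SI implies $A_\theta\beta$. By PI and Lemma \ref{lem:fix}(d), $\delta$ implies the instance of SI.
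\end{proof}

\paragraph*{The role of $[\approx]_\theta$}
With $[\approx]_\theta$ in the language, finitely many standard rules derive SI for all chains and all $k$. Add K and NEC for $[\approx]_\theta$ to $\mathbf B$, together with
\begin{gather*}
A_\theta\beta\wedge\beta\to[\approx]_\theta\beta,\qquad C_\rho\varphi\to[\approx]_\theta\varphi\quad(\theta\preceq\rho),\\
C_\theta(\varphi\to[\approx]_\theta I_{\ell(\theta)}\varphi)\to(\varphi\to C_\theta\varphi).
\end{gather*}
Under the antecedent of SI, the first two axioms give $\pi\to[\approx]_\theta\pi$ for each constituent or negated constituent $\pi$ of $\chi$. Disjunctive normal form then gives $\chi\to[\approx]_\theta\chi$. So $C_\theta(\chi\to I_{\ell(\theta)}\chi)$ implies $C_\theta(\chi\to[\approx]_\theta I_{\ell(\theta)}\chi)$, and the third axiom yields $\Ind_\theta(\chi)$ in $\mathbf{S5}$.

The first and third axioms are essentially those of \cite{Kubono}. For $\theta\neq\rho$, the second is not derivable from the table printed there, which therefore needs a supplement. To see this, take two worlds, interpret $[\approx]_\theta$ and $C_\theta$ by the universal relation and all other necessity operators by the identity, and make all $A$- and $E$-formulas false. That table is sound for this interpretation, while $C_\rho p\to[\approx]_\theta p$ fails if $p$ holds at exactly one world.

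\section{Lower Bound}
We prove the lower bound for every language whose operators depend only on the knowledge partitions and on the agents' awareness of the arguments.

\begin{df}
The \textit{frame} of a model is $F=\langle W,\{\sim_i\}_{i\in\mathcal G},\{R_\tau\}_{\tau\in\Theta}\rangle$. An $m$-ary operator $\nabla$ is a \textit{frame operator} if there is a function $f_\nabla$ such that, in every model, the truth set of $\nabla(\varphi_1,\dots,\varphi_m)$ is
\[
f_\nabla(F,Z_1,\dots,Z_m,D_1,\dots,D_m).
\]
Here $Z_h$ is the truth set of $\varphi_h$ and $D_h=\{\tau\mid\At(\varphi_h)\subseteq\mathscr A_\tau\}$. We take $f_\nabla$ to be defined for all $Z_h\subseteq W$ and $D_h\subseteq\Theta$.
\end{df}
\noindent
All operators of $\mathcal L$ are frame operators. So are the universal modality, counting modalities, and common or distributed knowledge for any collection of the relations $\sim_i$ and $R_\tau$.

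In this section, $\theta$, $\rho$, and $a$ are as in Section 2.4, and $n\geq2$. Let $\mathcal L'$ be any language built from the atoms, the connectives, and a set of frame operators that includes $I_a$, $E_\theta$, and $E_\rho$. We keep the restriction on nesting $A$ and $E$.

We define a structure $F_n$. Its worlds form a table with $2^n$ rows and $n$ columns:
\[
W=\{0,1\}^n\times\{1,\dots,n\},\qquad S=\{(x,j)\in W\mid x_j=1\}.
\]
\begin{itemize}
\item The classes of $\sim_a$ are $S$ and $W\setminus S$. For $i\neq a$, the classes of $\sim_i$ are the columns.
\item If $\ell(\tau)=a$, then $R_\tau=W\times W$. Otherwise, the classes of $R_\tau$ are the columns.
\end{itemize}
A \textit{bridge} is a pair $(u,v)$ of worlds in the same column with $u\in S$ and $v\notin S$. Let $g_{uv}$ be the equivalence relation whose only non-singleton class is $\{u,v\}$.

\begin{lemma}\label{lem:bridge}
Let $(u,v)$ be a bridge. A model on $\langle W,\{\sim_i\}\rangle$ with ${\approx_\tau}=g_{uv}$ for all $\tau$ has the frame $F_n$.
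\end{lemma}
\begin{proof}
The relation $g_{uv}$ connects the two classes of $\sim_a$ and is contained in $\sim_i$ for $i\neq a$.
\end{proof}

By Lemma \ref{lem:real}, such models exist, so $F_n$ is a frame. We equip it with
\[
V(p_j)=\{(x,l)\in W\mid x_j=1\},\qquad V(p)=\emptyset\text{ for all other atoms},\qquad\mathscr A_\tau=\mathcal P,
\]
and call the result $N_n$. We evaluate formulas of $\mathcal L'$ in $N_n$ by applying the functions $f_\nabla$ to $F_n$. The structure $N_n$ is not a model: its valuation separates the two ends of every bridge, so it does not induce the relation $R_\theta$ of $F_n$.

\begin{lemma}\label{lem:fail}
The formula $\lambda_n$ is not valid at $N_n$.
\end{lemma}
\begin{proof}
The formula $d_n$ fails exactly in the zero row, which lies in $W\setminus S$. Hence $I_ad_n$ has the truth set $S$, and $E_\theta d_n$ fails everywhere. Throughout column $j$, the atom $p_j$ is equivalent to membership in $S$. Thus, $E_\rho(p_j\leftrightarrow I_ad_n)$ holds in column $j$, and the antecedent of $\lambda_n$ holds everywhere. So $\lambda_n$ fails at each world of $S$.
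\end{proof}

We next show that a narrow rule cannot tell $N_n$ from a model. Its propositional letters fail to separate some bridge. Its formula letters may separate that bridge, but we can reproduce their values with the help of $I_a$.

\begin{lemma}\label{lem:narrow}
Every standard rule of $\mathcal L'$ of width less than $n$ preserves validity at $N_n$.
\end{lemma}
\begin{proof}
Consider an instance $\sigma$, and let $\beta_1,\dots,\beta_k$ be the values of the propositional letters, where $k<n$. In $N_n$, their truth values depend only on the row. Since $2^k<2^n$, two distinct rows $x$ and $y$ agree on all of them. After exchanging $x$ and $y$ if necessary, there is $j$ with $x_j=1$ and $y_j=0$. Then $u=(x,j)$ and $v=(y,j)$ form a bridge.

For $Z\subseteq W$, let $Z^u$ be the set that agrees with $Z$ outside $v$ and contains $v$ iff $u\in Z$. Let $Z^v$ be the set that agrees with $Z$ outside $u$ and contains $u$ iff $v\in Z$. Both are unions of $g_{uv}$-classes. As $u\in S$ and $v\notin S$,
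\begin{equation}\label{eq:split}
Z=(Z^u\cap S)\cup(Z^v\setminus S).
\end{equation}
Let $Q$ consist of the atoms of $\beta_1,\dots,\beta_k$ and two new atoms $q_Z,r_Z$ for each $Z\subseteq W$. Put
\[
V_0(p)=V(p)^u\text{ for the atoms $p$ of }\beta_1,\dots,\beta_k,\qquad V_0(q_Z)=Z^u,\qquad V_0(r_Z)=Z^v.
\]
Lemma \ref{lem:real}, with $B_\tau=Q$ and $e_\tau=g_{uv}$ for all $\tau$, gives a model $M$. Its frame is $F_n$ by Lemma \ref{lem:bridge}.

Each $\beta_h$ has the same truth set in $M$ and $N_n$. Indeed, the values of its atoms have changed only at $v$, where they were copied from $u$, and $u$ and $v$ agree on $\beta_h$ in $N_n$.

Moreover, $S^u=S\cup\{v\}$, and $W\setminus S$ has more than one element because $n\geq2$. Hence $I_aq_S$ has the truth set $S$ in $M$. By (\ref{eq:split}), each $Z\subseteq W$ is the truth set in $M$ of
\[
\zeta_Z=(I_aq_S\wedge q_Z)\vee(\neg I_aq_S\wedge r_Z).
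\]

Define $\sigma'$ as follows. The propositional letters keep their values. A formula letter whose $\sigma$-value has the truth set $Z$ in $N_n$ receives the value $\zeta_Z$. The side condition still holds, and the results are well formed because $\zeta_Z$ contains neither $A$ nor $E$. So $\sigma'$ is an instance of the rule.

For every subschema $\delta$ of the rule, the truth set of $\sigma\delta$ in $N_n$ equals that of $\sigma'\delta$ in $M$. We have shown this for letters, and connectives preserve it. Frame operators preserve it because the frames coincide and all the sets $D_h$ equal $\Theta$ on both sides.

Now suppose that the premises of $\sigma$ are valid at $N_n$. Then those of $\sigma'$ are valid at $M$. As the rule is standard, the conclusion of $\sigma'$ is valid at $M$. Thus, the conclusion of $\sigma$ is valid at $N_n$.
\end{proof}

\begin{thm}\label{thm:lower}
Let $\Theta$ be nested, let $n\geq2$, and let $\mathcal L'$ be as above. No system of standard rules of $\mathcal L'$ of width less than $n$, finite or infinite, derives the valid formula $\lambda_n$.
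\end{thm}
\begin{proof}
By Lemma \ref{lem:narrow} and induction on derivations, all theorems of such a system are valid at $N_n$. By Lemma \ref{lem:fail}, $\lambda_n$ is not, although it is valid by Lemma \ref{lem:valid}.
\end{proof}

In particular, for nested $\Theta$, there is no finite complete standard system in the language with only $I$, $A$, and $E$. For $\mathcal L$, the upper and lower bounds meet.

\begin{thm}\label{thm:main}
The language $\mathcal L$ has a finite complete system of standard rules iff $\Theta$ is not nested. If $\Theta$ is nested and $n\geq2$, then the least $k$ such that standard rules of width at most $k$ derive all valid formulas with at most $n$ atoms is $k=n$.
\end{thm}
\begin{proof}
If $\Theta$ is not nested, then $\mathbf B+\mathrm{PI}$ is complete by Theorems \ref{thm:sound} and \ref{thm:complete} and Lemma \ref{lem:term}. Suppose that $\Theta$ is nested. A finite system has bounded width, so if it is standard, it misses some $\lambda_n$ by Theorem \ref{thm:lower}. Since $\lambda_n$ has $n$ atoms, the same theorem gives $k\geq n$. Theorems \ref{thm:sound} and \ref{thm:complete} give $k\leq n$.
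\end{proof}

\section{A Finite System with Admissible Rules}
We now show that ``standard'' cannot be replaced by ``admissible'' in Theorem \ref{thm:main}. For each non-terminal $\theta$, fix $\theta^*\in\Theta$ with $\theta\preceq\theta^*$ and $\ell(\theta^*)\neq\ell(\theta)$.

\begin{df}
The system $\mathbf{BL}$ extends $\mathbf B+\mathrm{PI}$, for each non-terminal $\theta$, by the axiom $\Ind_\theta(C_{\theta^*}\psi)$ and the rules
\[
\mathrm{LR}:\qquad\text{from }\ C_\theta\big(\pi\to C_{\theta^*}(\pi\vee\varphi)\big)\to\varphi,\ \text{ infer }\ \varphi,
\]
where $\pi$ is the schema $A_\theta\beta\wedge\beta$ or one of the schemata $C_\rho\psi$ with $\theta\preceq\rho$.
\end{df}
\noindent
This system is finite, has width one, and has no side conditions. The rule LR is L\"ob's rule for the relation that takes an $R_\theta$-step to a $\pi$-world and then an $R_{\theta^*}$-step to a $\neg\pi$-world.

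\subsection{Soundness}
We use trees whose edges are labelled by agents or by chains; the agent $i$ and the chain $(i)$ count as different labels. Put
\[
\Lambda(I_i)=\{i\},\qquad\Lambda(C_\theta)=\{\ell(\theta)\}\cup\{\tau\mid\tau\preceq\theta\}.
\]
A $\Box$-class of a labelled tree is a connected component of the graph that keeps only the edges with labels in $\Lambda(\Box)$. A \textit{tree model} is a model on the nodes of a labelled tree in which $\sim_i$ is connectedness by edges labelled $i$, and $\approx_\theta$ is connectedness by edges with labels $\tau\preceq\theta$. In a tree model, the two meanings of ``$\Box$-class'' agree.

\begin{lemma}\label{lem:tree}
Every satisfiable formula $\varphi$ of $\mathcal L$ holds at a world of a finite tree model.
\end{lemma}
\begin{proof}
By Theorem \ref{thm:sound} and Lemma \ref{lem:can}, $\varphi$ holds at a world $w$ of a finite model $M$. We unravel $M$ into a tree with finite classes and then cut the tree off.

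\textit{Construction.} Let $\Box$ be a box with agent $i$. A \textit{$\Box$-tour} from a world $v$ is a finite walk in $M$ that starts at $v$ and visits its whole $\Box$-class. Its steps follow $\sim_i$ and are labelled $i$, or, if $\Box=C_\theta$, follow $\approx_\theta$ and are labelled $\theta$. We require a first step labelled $i$. Tours exist because $M$ is finite and $\sim_i$ is reflexive.

We build finite rooted trees $T_0\subseteq T_1\subseteq\cdots$ and a map $f$ from their nodes to $M$. Let $T_{-1}=\emptyset$, and let $T_0$ consist of a root that is mapped to $w$. To obtain $T_{s+1}$, consider each box $\Box$ and each $\Box$-class of $T_s$ that is disjoint from $T_{s-1}$. Choose a node $t$ in it, and attach at $t$ a path of new nodes that copies a $\Box$-tour from $f(t)$. We call it a \textit{$\Box$-path}, and $f$ sends its nodes to the worlds they copy.

Let $T$ be the union. Attaching paths never merges classes, so each $\Box$-class of $T$ receives exactly one $\Box$-path. That path stays in the class, and every edge with a label in $\Lambda(\Box)$ is mapped into the relation of $\Box$. Hence $f$ maps each $\Box$-class of $T$ onto a $\Box$-class of $M$.

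\textit{The classes are finite.} Let $X$ be a $\Box$-class of $T$, and let $i$ be the agent of $\Box$. Let $\theta_1,\dots,\theta_m$ be the chains in $\Lambda(\Box)$ that end in $i$, in order of length. They are linearly ordered by $\preceq$, since they are prefixes of one chain. Put $\Box_0=I_i$ and $\Box_h=C_{\theta_h}$. Then $\Box_m=\Box$ and $\Lambda(\Box_0)\subseteq\dots\subseteq\Lambda(\Box_m)$.

The \textit{top} of a class is its node nearest to the root. At most one attached path creates the top of $X$; call it \textit{exceptional}. Call the other paths that create nodes of $X$ \textit{inner}. Since $X$ is a subtree, an inner path is attached at a node of $X$ and has its first edge inside $X$. That edge is labelled by an agent, which must be $i$. So each inner path belongs to a box with agent $i$.

We show, for $h=m,\dots,0$, that $X$ contains finitely many $\Box_h$-classes. For $h=m$, there is one. Let $h<m$, and let $t$ be the top of a $\Box_h$-class in $X$. Suppose that $t$ is neither the top of $X$ nor created by the exceptional path; this excludes finitely many nodes. Then $t$ is created by an inner path, and the edge to its parent has a label in $\Lambda(\Box)\setminus\Lambda(\Box_h)$. This label must be $\theta_l$ for some $l>h$, so the path is a $\Box_l$-path attached in $X$. By the induction hypothesis, there are finitely many such paths, and thus finitely many such $t$.

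In particular, $X$ consists of finitely many $I_i$-classes. Every class of a box with agent $i$ is a union of $I_i$-classes, so only finitely many such classes meet $X$. Hence there are finitely many inner paths, and $X$ is finite.

\textit{Cutting off.} Let $d$ be the modal depth of $\varphi$. Let $U_0$ consist of the root, and let $U_{h+1}$ be the union of all classes of boxes that meet $U_h$. Then $U_d$ is a finite subtree. Give it the relations $\sim_i$ and $e_\theta$ prescribed for a tree model, and put $Q=\At(\varphi)$, $B_\theta=\mathscr A_\theta\cap Q$, and $V_0(p)=f^{-1}(V(p))\cap U_d$. Since $f$ maps $e_\theta$ into $\approx_\theta$, Lemma \ref{lem:real} gives a tree model on $U_d$.

For $t\in U_h$ with $h<d$, each class of $t$ in $T$ lies in $U_{h+1}$, and $f$ maps it onto the corresponding class of $f(t)$. By induction on formulas, $t\in U_h$ and $f(t)$ therefore agree on all formulas with atoms in $Q$ and modal depth at most $d-h$, for all $h\leq d$. Thus, $\varphi$ holds at the root.
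\end{proof}

\begin{lemma}\label{lem:adm}
The rules $\mathrm{LR}$ are admissible.
\end{lemma}
\begin{proof}
Suppose that the premise of an instance is valid and that its conclusion $\varphi$ is not. By Lemma \ref{lem:tree}, $\varphi$ fails at a node $w_0$ of a finite tree model. Whenever $\varphi$ fails at $w_s$, the premise gives nodes
\[
w_s\mathrel{R_\theta}u_s\mathrel{R_{\theta^*}}w_{s+1}
\]
such that $\pi$ holds at $u_s$, while $\pi$ and $\varphi$ fail at $w_{s+1}$. We obtain an infinite sequence $u_0,w_1,u_1,w_2,\dots$ on which the value of $\pi$ alternates.

The formula $\pi$ is constant on $\approx_\theta$-classes. This follows from Lemma \ref{lem:inv}, unless $\pi=A_\theta\beta\wedge\beta$ and $A_\theta\beta$ fails, in which case $\pi$ fails everywhere. Contract each $\approx_\theta$-class to a point. The result is a finite tree in which consecutive terms of the sequence are distinct points. In this tree, the path from $w_s$ to $u_s$ has only edges labelled $\ell(\theta)$. The path from $u_s$ to $w_{s+1}$ has no such edge, because $\ell(\theta)\notin\Lambda(C_{\theta^*})$. Joining these paths gives an infinite walk that never uses an edge twice in a row. A finite tree has no such walk.
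\end{proof}

\subsection{Completeness}
The rule LR turns the constituents of a $\theta$-formula into $C_{\theta^*}$-formulas, one at a time.

\begin{lemma}\label{lem:lr}
If $\theta$ is not terminal, then $\mathbf{BL}$ derives every instance of $\mathrm{SI}$ for $\theta$, for all $k$.
\end{lemma}
\begin{proof}
The antecedent of SI is $C_\theta$-fixed and makes each $\beta_j$ equivalent to $A_\theta\beta_j\wedge\beta_j$. By Lemma \ref{lem:fix}(b) and (d), it suffices to derive $\Ind_\theta(\chi)$ for every Boolean combination $\chi$ of constituents $A_\theta\beta\wedge\beta$ and $C_\rho\psi$ with $\theta\preceq\rho$. We use induction on the number of constituents that are not of the form $C_{\theta^*}\psi$.
\begin{itemize}
\item If there are none, then $\chi$ is $C_{\theta^*}$-fixed, so $\vdash\chi\leftrightarrow C_{\theta^*}\chi$. The axiom $\Ind_\theta(C_{\theta^*}\chi)$, NEC, and Lemma \ref{lem:fix}(d) give $\vdash\Ind_\theta(\chi)$.
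\item Otherwise, let $\pi$ be such a constituent. Put $\varphi=\Ind_\theta(\chi)$ and $\pi'=C_{\theta^*}(\pi\vee\varphi)$, and let $\chi'$ be the same Boolean combination with the constituent $\pi'$ in place of $\pi$. By the induction hypothesis, $\vdash\Ind_\theta(\chi')$. By T, $\vdash\neg\varphi\to(\pi'\to\pi)$. As $\neg\varphi$ is $C_\theta$-fixed, $\vdash\neg\varphi\to C_\theta(\pi'\to\pi)$. Hence
\[
\vdash\neg\varphi\wedge C_\theta(\pi\to\pi')\to C_\theta(\chi\leftrightarrow\chi').
\]
The right-hand side implies $\varphi$ by Lemma \ref{lem:fix}(d). Thus, $\vdash C_\theta(\pi\to\pi')\to\varphi$, and LR gives $\vdash\varphi$.\qedhere
\end{itemize}
\end{proof}

\begin{thm}\label{thm:loeb}
For every finite $\Theta$, the finite system $\mathbf{BL}$ of admissible rules is complete for $\mathcal L$.
\end{thm}
\begin{proof}
Its rules are admissible by Theorem \ref{thm:sound} and Lemma \ref{lem:adm}, so its theorems are valid. By Lemmas \ref{lem:term} and \ref{lem:lr}, it derives all theorems of every $\mathbf B_n$. These include all valid formulas by Theorem \ref{thm:complete}.
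\end{proof}

\section{Related Work}
The closest work is \cite{Kubono}, together with its predecessor by Kubono, Racharak, and Tojo \cite{KRT} and the later Awareness-Based Indistinguishability Logic of Kubono and Tojo \cite{KT}. The Hilbert systems of all three use an indistinguishability operator. We know of no earlier axiomatization of $\mathcal{ALPC}$ without it, and of no earlier lower bound on such axiomatizations.

For the semantics of Fagin and Halpern, languages with fewer operators were axiomatized by Halpern \cite{Halpern} and by van Ditmarsch, French, Vel\'azquez-Quesada, and W\'ang \cite{DFVW}. There, the valuation does not affect accessibility, whereas our lower bound rests on that effect. Logics that combine intersections and transitive closures of equivalence relations are studied by Baltag and Smets \cite{BS} and Shi \cite{Shi}. When their static knowledge operators are applied to $\sim_i$ and $R_\theta$, they are frame operators, so Theorem \ref{thm:lower} covers them.

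Three general methods in our proofs are borrowed. The finite canonical model follows Kozen and Parikh \cite{KP} and its version for common knowledge \cite{DHK}. Refuting finite axiomatizability by an unintended structure whose small parts are realizable is a classical method of algebraic logic; Andr\'eka \cite{Andreka} uses it to obtain bounds on the number of variables that survive additional operations. Lemma \ref{lem:adm} adapts the well-known argument that L\"ob's rule is admissible in the modal logic $\mathbf K$ because $\mathbf K$ is complete for finite trees; see \cite{CZ} for background on tree models and admissible rules.

\section{Conclusion}
With infinitely many atoms, the indistinguishability operator of $\mathcal{ALPC}$ can be removed, keeping a finite standard axiomatization, exactly when the set of chains is not nested. In the nested case, the valid formulas in $n\geq2$ atoms need standard rules of width exactly $n$, and no frame operator lowers this width. A finite system becomes possible again with L\"ob-style admissible rules.

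Two questions remain. Our lower bound applies to the language with only $I$, $A$, and $E$, but our complete systems use $C_\theta$, and we have not axiomatized that smaller language. Also, Lemma \ref{lem:tree} concerns $\mathcal L$ only, and we do not know whether finitely many admissible rules suffice once common knowledge is added.

\end{document}
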